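# Private Coded Training with K+T Workers: Exact Gradients and the Optimal Memory–Download Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many workers does private training need if each stores a $1/K$ fraction of the data and any $T$ may collude? CodedPrivateML uses $(2r+1)(K+T-1)+1$, where the degree $r$ of its sigmoid approximation must grow with the accuracy. We give a perfectly private protocol that uses $K+T$ workers at every accuracy, the number needed just to store the data privately. It converges at rate $O(1/J^2)$ in $J$ iterations. We also determine the price of using so few workers, over all interactive and nonlinear protocols that multiply a stored $m\times d$ matrix and its transpose by private vectors. For $K+T\le N<K+2T$ workers and long runs, the master's memory times its download per iteration is $\Theta(md(m+d))$. We find the exact leading constant for tall matrices when $N\le 2T$. At $N=K+2T$ the trade-off disappears.

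## I. Introduction

A data owner who trains a model in the cloud has to hide the dataset. It also has to hide the intermediate models, since they are computed from the dataset. So, Güler and Avestimehr [1] achieved both for logistic regression with CodedPrivateML, which is based on Lagrange coding [2]. Their main theorem gives perfect privacy against $T$ colluders, with a $1/K$ fraction of the data per worker, whenever
$$N\ge(2r+1)(K+T-1)+1 .$$
Its error bound is $O(1/J)$ plus a quantization term. The convergence proof takes $r$ arbitrarily large, so the number of workers grows with the accuracy. Even for $r=1$, fewer than a third of the workers may collude. This leads to our question: *can the workers that suffice to store the dataset privately also train on it, and at what cost?*

We answer it with three results.

1. A protocol, Masked Coded Training (MCT), that needs only $N\ge K+T$, uses the true sigmoid, and converges at rate $O(1/J^2)$ (Theorem 1).
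2. Matching upper and lower bounds on the master's memory, with transitions at exactly $K+T$ and $K+2T$ workers (Theorem 2).
3. A variant that keeps the single round, the message sizes and the iterates of [1], and lowers the threshold to $(r+1)(K+T-1)+1$ (Proposition 1).

In MCT the workers only multiply their shares by vectors. The master hides each vector with a one-time pad, which does not raise the degree of the encoding polynomial, and removes the pad using a precomputed table. Although training is adaptive, the pads are not. The whole table therefore consists of two matrix products, which the master can outsource or compute in one batch. In exchange, an iteration takes two rounds and its messages have length $O(m/K+d)$, against one round and $O(rd)$ in [1].

### A. Other related works

The multi-owner protocol COPML [3] has the threshold of [1], and PICO [4] reduces the communication at the same resilience. Harmonic coding [5] lowers the threshold for $T=1$, but it still grows with the degree. Tang et al. [6] split the logistic gradient into two linear rounds and evaluate the sigmoid at the master, and we adopt this split. In their example the weights and residuals are sent unmasked. Hiding them by Lagrange coding gives the threshold $2(K+T-1)+1$.

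A single secure matrix product needs only $K+2T$ workers, as shown by Mital, Ling and Gündüz [7] and Makkonen [8]. The same number appears in retrieval from secure coded storage [9]. Lemma 2 below is this known construction. The closest work to MCT is [7], which also reaches $K+T$ for one product if the user multiplies the masks in advance. Cartor et al. [10] develop such precomputation further. Precomputed masks go back to Beaver [11] and are used for learning in SecureML [12] and Slalom [13]. MCT combines these tools so that one stored share serves both products of every iteration, and we include the cost of the precomputation in our bounds.

The main new argument is the converse in Theorem 2. Related memory–communication bounds are known for single-server information retrieval with preprocessing [15], [16], where the server knows the database. Here the data are hidden and shared, and the shares of some workers can serve as key material against others. Refreshing the master's table by streaming the data follows an idea from that literature [14].

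## II. System Model

A master holds $X\in\mathbb R^{m\times d}$ and labels $y\in\{0,1\}^m$. As in [1], it rounds $X$ to $\overline X=2^{-l_x}A$, where $A$ is an integer matrix. We assume $|A_{ij}|\le R$ for a public $R\ge1$. With $\overline x_i$ denoting row $i$ of $\overline X$, the goal is to minimize
$$C(w)=\frac1m\sum_{i=1}^m\Big(\ln(1+e^{\overline x_i\cdot w})-y_i\,\overline x_i\cdot w\Big).$$
Its gradient is $\frac1m\overline X^\top(s(\overline Xw)-y)$, where $s$ is the entrywise sigmoid. The master knows some $L>0$ with $L\ge\|\overline X\|_2^2/(4m)$. Since $0\le s'\le1/4$, the function $C$ is convex and $\nabla C$ is $L$-Lipschitz.

The master has a private link to each of $N$ workers. The workers follow the protocol, which involves no communication among them, but up to $T$ of them may pool what they receive, where $1\le T\le N$. A *symbol* is an element of a prime field $\mathbb F_p$ with $p>2N$. Real arithmetic at the master is treated as exact.

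To simplify the costs we assume $m\ge d\ge K$; for $d>m$ one encodes $A^\top$ instead. We also assume that $m$ is divisible by $K$, and by $N-T$ when $N>T$.

Our lower bounds concern the following class, which supports gradient methods for any generalized linear model.

**Definition 1.** A *product protocol* with memory $M$, download $D$ and horizon $J$ works as follows.

- A randomized set-up maps $A\in\mathbb F_p^{m\times d}$ to shares $S_1,\dots,S_N$ of at most $md/K$ symbols each, and to a master state $\mu_0$.
- In iteration $t\in[J]$, the master is given $b_t\in\mathbb F_p^m$ and must output $A^\top b_t$. It is then given $a_t\in\mathbb F_p^d$ and must output $Aa_t$. No error is allowed.
- An iteration consists of any finite number of messages of predetermined lengths. Each worker sends at most $D$ symbols in it. All parties may use fresh private coins.
- Between iterations, worker $i$ keeps only $S_i$ and the master keeps only a state $\mu_t$. Every state has at most $M$ symbols.
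- For any $T$ workers, the joint law of their shares and of all their messages is the same for all values of $A$ and $(a_t,b_t)_{t\in[J]}$.

Let $M^*$ be the least possible $M$ for given $N,K,T,D,J,m,d,p$. Upload, computation and working space within an iteration are unrestricted.

## III. The MCT Protocol

The protocol has four components.

### A. Quantization

Fix an integer $l\ge0$ and take $p>2^{l+1}mdR^2$. We identify $\mathbb F_p$ with the integers of absolute value below $p/2$.

Only the residuals are rounded during training. We use unbiased stochastic rounding: $\mathrm{Round}(x)$ equals $\lfloor x\rfloor+1$ with probability $x-\lfloor x\rfloor$, and $\lfloor x\rfloor$ otherwise, independently for each entry.

### B. Encoding the Dataset and the Masks

Fix distinct public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\mathbb F_p$. Given blocks $P_1,\dots,P_k$, let $f_0$ be the polynomial of degree below $k$ with $f_0(\beta_j)=P_j$. Their *Lagrange encoding* [2] is
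$$f(\xi)=f_0(\xi)+Z(\xi)\prod_{j=1}^k(\xi-\beta_j),$$
where $Z$ is a uniformly random matrix polynomial of degree below $T$. Then $\deg f<k+T$. Any $T$ of the values $f(\alpha_i)$ are jointly uniform, whatever the blocks are, because the same is true of $Z(\alpha_i)$.

The master splits $A$ into row blocks $A_1,\dots,A_K$, encodes them as $f$, and gives $S_i=f(\alpha_i)$ to worker $i$. It draws uniform matrices $U=[u_1\cdots u_J]\in\mathbb F_p^{m\times J}$ and $V=[v_1\cdots v_J]\in\mathbb F_p^{d\times J}$, and stores the table
$$(U,\ V,\ A^\top U,\ AV).\tag{1}$$
Section IV-A explains how the table is computed. The master also computes $\overline Xw_0$ for the initial point $w_0$, and may then erase $A$.

### C. Masked Products

For $\mathcal I\subseteq[N]$ and $i\in\mathcal I$, write
$$\ell_i^{\mathcal I}(\xi)=\prod_{j\in\mathcal I\setminus\{i\}}\frac{\xi-\alpha_j}{\alpha_i-\alpha_j}.$$
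The master picks any set $\mathcal I$ of $K+T$ workers, independently of the data and the random choices above. Interpolation gives $A_k=\sum_{i\in\mathcal I}\ell_i^{\mathcal I}(\beta_k)S_i$.

*Backward product.* The master splits $b_t+u_t$ into blocks $\tilde b_1,\dots,\tilde b_K$ and sends $e_i=\sum_k\ell_i^{\mathcal I}(\beta_k)\tilde b_k$ to worker $i\in\mathcal I$. The worker returns $S_i^\top e_i$, and the master computes
$$A^\top b_t=\sum_{i\in\mathcal I}S_i^\top e_i-A^\top u_t.\tag{2}$$

*Forward product.* The master sends $a_t+v_t$, and worker $i$ returns $S_i(a_t+v_t)$. For each $k$, the master computes
$$A_ka_t=\sum_{i\in\mathcal I}\ell_i^{\mathcal I}(\beta_k)S_i(a_t+v_t)-A_kv_t.\tag{3}$$

### D. Model Update

We use a standard stochastic form of Nesterov's method; see [18]. Let $\gamma_t=t/(2L)$, $\theta_t=2/(t+1)$ and $z_0=w_0$.

**Algorithm 1 (MCT).** For $t=1,\dots,J$, the master does the following.

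1. Set $q_t=(1-\theta_t)w_{t-1}+\theta_tz_{t-1}$.
2. Set $b_t=\mathrm{Round}\big(2^l(s(\overline Xq_t)-y)\big)$.
3. Obtain $a_t=A^\top b_t$ from (2), and then $Aa_t$ from (3).
4. Set $g_t=2^{-l-l_x}a_t/m$, so that $\overline Xg_t=2^{-l-2l_x}Aa_t/m$.
5. Set $z_t=z_{t-1}-\gamma_tg_t$ and $w_t=(1-\theta_t)w_{t-1}+\theta_tz_t$.

The master maintains $\overline Xq_t$, $\overline Xz_t$ and $\overline Xw_t$ by the same linear recursions as in steps 1 and 5. The output is $w_J$.

## IV. Theoretical Results

We begin with two lemmas. The first shows that the gradient estimate has no approximation bias.

**Lemma 1.** No wrap-around modulo $p$ occurs in $b_t$, $a_t$ or $Aa_t$. Conditionally on the earlier iterations,
$$\mathbb E[g_t]=\nabla C(q_t),\qquad \mathbb E\|g_t-\nabla C(q_t)\|^2\le\sigma^2:=4^{-l}L .$$

*Proof.* See Appendix A.

The second is the known secure product, in the form we need.

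**Lemma 2** (cf. [7], [8])**.** Let $|\mathcal I|=k+2T$, and let $f$ be a Lagrange encoding of $P_1,\dots,P_k$. Given matrices $Q_1,\dots,Q_k$, draw a fresh uniform matrix polynomial $Z'$ of degree below $T$ and set
$$\widetilde Q_i=\sum_{j=1}^k\ell_i^{\mathcal I}(\beta_j)Q_j+\omega_iZ'(\alpha_i),\qquad \omega_i=\prod_{j\in\mathcal I\setminus\{i\}}(\alpha_i-\alpha_j)^{-1}.$$
Then $\sum_{i\in\mathcal I}f(\alpha_i)\widetilde Q_i=\sum_jP_jQ_j$. Any $T$ of the $\widetilde Q_i$ are jointly uniform given $f$ and the $Q_j$.

*Proof.* See Appendix B.

Our main guarantee for training is the following.

**Theorem 1.** For every $N\ge K+T$ and $J\ge1$, MCT has these properties.

- **(Convergence)** For every $w\in\mathbb R^d$,
$$\mathbb E[C(w_J)]-C(w)\le\frac{2L\|w_0-w\|^2}{J(J+1)}+\frac{J}{2\cdot4^{l}} .$$
For $l=\lceil2\log_2J\rceil$, the last term is at most $1/(2J^3)$.
- **(Privacy)** Everything received by any $T$ workers, including the set-up, is independent of $(X,y)$, for every distribution of $(X,y)$.
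- **(Load)** Each worker stores $md/K$ symbols. An iteration costs each worker $O(md/K)$ operations and $O(m/K+d)$ communicated symbols. It costs the master $O(Nm)$ operations. The table has $2J(m+d)$ symbols.
- **(Set-up)** If $N>2T$, let $n=\min\{K,N-2T\}$. The set-up then costs the master $O\big(N(n+T)m(d+J)/n\big)$ operations and each worker $O(Jmd/n)$. Alternatively, for any $N\ge K+T$, $J\le d^{1/6}$ and fixed $\varepsilon>0$, the master can do it alone in $O\big(mdN(K+T)/K+mdJ^\varepsilon\big)$ operations, provided $p$ exceeds a constant depending on $\varepsilon$.

*Proof.* See Section IV-A for the costs and Appendix C for the rest.

**Remark 1 (stragglers).** The forward product can be decoded from any $K+T$ replies. The backward product is addressed to a chosen set $\mathcal I$. If a member fails, the master repeats it with another set and the same $b_t+u_t$, at no cost in privacy. To avoid repetition, it can send every worker $i$ the value $e(\alpha_i)$, where $\deg e<K$ and $e(\beta_k)=\tilde b_k$. Any $2K+T-1$ replies then determine the polynomial $f^\top e$, and hence the product.

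The next theorem shows that neither the number of workers nor the table can be dispensed with. Put
$$T'=\min\{T,N-T\},\qquad \Delta=\min\Big\{1,\frac{K+2T-N}{K}\Big\}.$$

**Theorem 2.** The optimal memory of product protocols satisfies the following.

**(a)** If $N<K+T$, then $M^*\ge(K+T-N)\,md/K$ for all $D$ and all $J\ge1$.

**(b)** If $N=K+T$ and $2(m/K+2d)\le D\le md/(2K)$, then for all $J\ge1$,
$$\frac1{20}\min\Big\{1,\frac TK\Big\}\le\frac{M^*}{(m+d)\min\{J,\ md/(KD)\}}\le6 .$$

**(c)** Fix $K,T,N$ with $K+T\le N<K+2T$. As $D/m$, $md/D$ and $J/m$ tend to infinity,
$$(1-o(1))\frac{\Delta^2\,md\,(m+d/2)}{T'}\le M^*D\le(1+o(1))\frac{md\,(m+2d)}{N-T}.$$
In particular, if $N\le2T$ and $d=o(m)$, then $M^*D=(1+o(1))\,m^2d/(N-T)$.

**(d)** If $N\ge K+2T$ and $D\ge m+d$, then $M^*=0$ for all $J$.

*Proof.* See Appendix D for the upper bounds and Appendix E for the lower bounds.

**Remark 2.** Part (a) is the classical bound for ramp secret sharing [17]: the master must itself hold a full share for each missing worker. Part (d) follows from Lemma 2. The new content lies in (b) and (c). By (b), the table (1) has optimal size up to an absolute constant when $N=K+T$, $T\ge K/2$ and $J\le md/(KD)$. By (c) and (d), for square matrices and long runs, the least value of $\max\{M,D\}$ is $\Theta(m^{3/2})$ with $K+2T-1$ workers and $O(m)$ with one worker more.

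Masks also help when an iteration must take one round and have cost independent of $m$ at the master. An iteration of [1] computes
$$A^\top\sum_{j=0}^rc_j\prod_{h=1}^{j}(A\overline w^{\,h})\tag{4}$$
over $\mathbb F_p$. Here $\overline w^{\,1},\dots,\overline w^{\,r}$ are quantizations of the current weights, the $c_j$ are public, and the products are entrywise.

**Proposition 1.** Suppose each worker stores $m(d+rJ)/K$ symbols and the master stores $rJd$ mask symbols. Then $J$ iterations of (4) can be run with perfect privacy against $T$ workers. Each takes one round and $O(rd)$ symbols per worker, and any $(r+1)(K+T-1)+1$ replies suffice.

*Proof.* See Appendix F.

The extra storage at the workers is of lower order when $rJ=o(d)$.

### A. Complexity Analysis

As in [1], the public interpolation coefficients are computed in advance.

**Iterations.** A worker multiplies $S_i$ and $S_i^\top$ by one vector each. Forming the $e_i$ and evaluating (3) each take the master $O(K(K+T)\cdot m/K)=O(Nm)$ operations. The remaining steps take $O(Nd+m)$.

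**Set-up by the workers.** Computing the shares takes $O(mdN(K+T)/K)$ operations. Suppose $N>2T$. Split $A$ into $n$ column blocks $P_j$ and $V$ into $n$ row blocks $Q_j$, padding with zeros, so that $AV=\sum_jP_jQ_j$. Apply Lemma 2 with a fresh encoding and $n+2T\le N$ workers: worker $i$ receives its two coded factors and returns their product. Compute $A^\top U$ in the same way.

Each coded factor is a combination of $n+T$ blocks with $O(m(d+J)/n)$ entries. Adding the replies takes $O(NJm)$ operations. This gives the stated cost at the master, which also covers the shares because $n\le K$. Each worker performs $O(Jmd/n)$ operations and exchanges $O(md/n+Jm)$ symbols. It can process the first factor row by row, and keeps neither factor afterwards.

**Set-up by the master.** Coppersmith [19] proved that for every $\delta>0$, a $k\times k^{0.17}$ matrix and a $k^{0.17}\times k$ matrix can be multiplied by a bilinear algorithm with $O(k^{2+\delta})$ operations. By the symmetry of the matrix multiplication tensor, this also holds for a $k\times k$ matrix times a $k\times k^{0.17}$ matrix. For fixed $\delta$ one may recurse on a fixed identity over $\mathbb Q$, which is valid modulo every sufficiently large prime.

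Cut $A$ into $O(md/J^{12})$ square tiles of side $k=J^6\le d$, and take $\delta=\varepsilon/6$. Both products in (1) then cost $O(mdJ^\varepsilon)$.

Table I compares the protocols for $J\le d$ and $N\ge\max\{K+T,\ K/2+2T\}$. This range includes every $N$ allowed in [1], and includes $N=K+T$ when $K\ge2T$. It needs no fast matrix multiplication.

**Table I.** Comparison with CodedPrivateML.

| | CodedPrivateML | MCT |
|---|---|---|
| Workers needed per iteration | $(2r+1)(K+T-1)+1$ | $K+T$ |
| Rate, apart from rounding | $O(1/J)$ as $r\to\infty$ | $O(1/J^2)$ |
| Storage per worker | $md/K$ | $md/K$ |
| Total operations per worker | $O(rJmd/K)$ | $O(Jmd/K)$ |
| Total operations at the master | $O(N(K+T)(md/K+rJd))$ | $O(N(K+T)md/K)$ |
| Total communication per worker | $O(md/K+rJd)$ | $O(md/K+Jm)$ |
| Rounds per iteration | 1 | 2 |

## V. Numerical Comparison

We report no experiments, but the thresholds can be compared on the largest cluster in [1], which has $N=50$. There $r=1$ and $(K,T)=(10,7)$. With the same $T=7$, MCT allows $K=43$ and uses the true sigmoid. With the same $K=10$, it allows $T=20$ with an outsourced set-up at $n=K$, and $T=40$ if the master computes the table.

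## VI. Conclusion and Discussion

Perfectly private logistic regression can be trained to any accuracy on the $K+T$ workers needed to store the data. Below $K+2T$ workers, the master pays for its matrix-vector products in memory or in download, and Theorem 2 says how much.

These results have limits. The converse applies to product protocols, whose workers do not update their storage, and not to every conceivable training method. Theorem 2 does not count the master's arithmetic. For $N\le2T$, our near-linear bound on the set-up needs $J\le d^{1/6}$ and an asymptotic algorithm, whereas schoolbook multiplication takes $O(Jmd)$ offline operations. The exact constant in Theorem 2(c) remains open for $N>2T$ and for square matrices.

## Appendix

### A. Proof of Lemma 1

The residuals lie in $[-1,1]$. Over the integers, the entries of $b_t$, $A^\top b_t$ and $AA^\top b_t$ are therefore bounded in absolute value by $2^l$, $2^lmR$ and $2^lmdR^2$. All three bounds are below $p/2$.

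It follows that $g_t-\nabla C(q_t)=2^{-l}m^{-1}\sum_i\epsilon_i\overline x_i^\top$, where $\epsilon_i$ is the rounding error in entry $i$. These errors are conditionally independent, with mean zero and variance at most $1/4$. Hence $g_t$ is unbiased, and its variance is at most $4^{-l}\|\overline X\|_F^2/(4m^2)$. This is at most $4^{-l}L$, because $\|\overline X\|_F^2\le m\|\overline X\|_2^2$. ∎

### B. Proof of Lemma 2

Interpolation gives $\sum_i\ell_i^{\mathcal I}(\beta_j)f(\alpha_i)=P_j$. For a polynomial $h$ of degree below $|\mathcal I|$, the sum $\sum_i\omega_ih(\alpha_i)$ is its coefficient of $\xi^{|\mathcal I|-1}$. Since $\deg(fZ')\le k+2T-2$, the terms containing $Z'$ sum to zero. Uniformity holds because $\omega_i\ne0$ and any $T$ values of $Z'$ are jointly uniform. ∎

### C. Proof of Theorem 1

**(Convergence)** Let $\Gamma_t=\sum_{j\le t}\gamma_j=t(t+1)/(4L)$. Then $\theta_t=\gamma_t/\Gamma_t$ and $L\gamma_t^2\le\Gamma_t$. Condition on the first $t-1$ iterations and write $G=\nabla C(q_t)$.

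Since $w_t=q_t-\theta_t\gamma_tg_t$, smoothness and Lemma 1 give
$$\Gamma_t\,\mathbb E\,C(w_t)\le\Gamma_tC(q_t)-\gamma_t^2\|G\|^2+\tfrac12\gamma_t^2(\|G\|^2+\sigma^2).$$
Since $\Gamma_tq_t=\Gamma_{t-1}w_{t-1}+\gamma_tz_{t-1}$, convexity gives
$$\Gamma_tC(q_t)\le\Gamma_{t-1}C(w_{t-1})+\gamma_tC(w)+\gamma_t\langle G,z_{t-1}-w\rangle .$$
The update of $z_t$ gives
$$\tfrac12\mathbb E\|z_t-w\|^2\le\tfrac12\|z_{t-1}-w\|^2-\gamma_t\langle G,z_{t-1}-w\rangle+\tfrac12\gamma_t^2(\|G\|^2+\sigma^2).$$

Put $\Phi_t=\Gamma_t(C(w_t)-C(w))+\frac12\|z_t-w\|^2$. Adding the three inequalities yields $\mathbb E\Phi_t\le\Phi_{t-1}+\gamma_t^2\sigma^2$. Take full expectations, sum over $t$, and divide by $\Gamma_J$:
$$\mathbb E\,C(w_J)-C(w)\le\frac{2L\|w_0-w\|^2}{J(J+1)}+\frac{(2J+1)\sigma^2}{6L}.$$
The last term is at most $J4^{-l}/2$.

**(Privacy)** Fix $(X,y)$, the rounding coins and a coalition of at most $T$ workers. Equations (2) and (3) are exact, so every $a_t$ and $b_t$ is now fixed and does not depend on any mask. Hence the tuple $(a_t+v_t,\,b_t+u_t)_{t\in[J]}$ is uniform.

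Given $U$ and $V$ as well, the coalition's shares and set-up messages are jointly uniform, since each encoding and each use of Lemma 2 has its own random polynomial. They are therefore independent of that tuple. Every message received during training is a public function of the tuple. So the law of the coalition's view is the same for all $(X,y)$. ∎

### D. Proof of Theorem 2: Upper Bounds

**No memory.** Let $N\ge K+2T$ and use the shares of Section III-B. For $A^\top b$, apply Lemma 2 to $f^\top$, with the blocks of $b$ as the $Q_j$. For each block $A_ka$ of $Aa$, apply it to $f$ with $Q_k=a$ and $Q_j=0$ for $j\ne k$. Each application uses a fresh $Z'$, so the protocol is private. A worker returns $d+K\cdot m/K=m+d$ symbols. This proves (d).

**A full table.** Section III-C gives $M=2J(m+d)$ with download $m/K+d$.

**A refreshed table.** Let $N\ge K+T$, and use Sections III-B and III-C with $K'=N-T\ge K$ blocks. Fix an integer $B\ge1$. Partition the row indices of a share into $B$ groups of size at most $\lceil m/(K'B)\rceil$. One group, taken from all $N$ shares, determines the corresponding rows of $A$, of which there are at most $m/B+K'$.

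At the end of iteration $t$, the master deletes table entry $t$, draws $v_{t+B}$, and downloads and decodes group $t\bmod B$. For each $t'=t+1,\dots,t+B$, it then does three things:

- It stores the coordinates of $Av_{t'}$ on the decoded rows.
- It draws and stores the coordinates of $u_{t'}$ on those rows.
- It adds their contribution to a running sum for $A^\top u_{t'}$.

Entry $t'$ is complete when it is needed, because the preceding $B$ iterations visit every group once. The set-up performs the steps with $t\le0$. All masks are independent and uniform, and the download schedule is public, so privacy follows as in Appendix C.

After iteration $t$, entry $t+j$ covers $B-j+1$ groups. It occupies two symbols per covered row, plus $2d$ symbols. Summing over $j\in[B]$, we obtain
$$\text{memory}\le(B+1)(m+2d+K'B),\qquad \text{download}\le\frac{md}{K'B}+\frac m{K'}+2d.\tag{5}$$

For (b), put $x=md/(KD)\ge2$ and $B=\lceil2x\rceil$. The download in (5) is at most $D$. Also $B+1\le3x$ and $KB\le2.5\,md/D\le m$, so the memory is at most $6x(m+d)$. Together with the full table, this proves the upper bound in (b).

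For (c), take $B=\lceil md/(K'(D-m-2d))\rceil$. Then $B=(1+o(1))\,md/(K'D)$, $B\to\infty$ and $K'B=o(m)$. Now (5) gives the claim. ∎

### E. Proof of Theorem 2: Lower Bounds

All logarithms and entropies in this subsection are to base $p$. We first show that a nearly independent query extracts about a $1/d$ fraction of the entropy of a matrix.

**Lemma 3.** Let $A\in\mathbb F_p^{m\times d}$, $a\in\mathbb F_p^d$ and $Y$ be discrete random variables, with $a$ uniform and $I(a;A,Y)\le\iota$. For every integer $\lambda\ge1$ and $k=d+\lambda+1$,
$$H(Aa\mid a,Y)\ge\frac{H(A\mid Y)}k-\Big(1+\frac m\lambda\Big)\iota-\frac m{k\lambda}.$$

*Proof.* Given $(A,Y)$, draw $k$ independent copies of $a$ as the columns of a matrix $W$. Then $H(W\mid A,Y)\ge k(d-\iota)$. Hence $I(A;W\mid Y)\le k\iota$, and the relative entropy of $W$ from the uniform distribution is at most $k\iota$.

Let $\nu=d-\operatorname{rank}W$. The number of $Z\in\mathbb F_p^{\lambda\times d}$ with $ZW=0$ is $p^{\lambda\nu}$. At most $p^{j(\lambda+d)}$ matrices $Z$ have rank $j$, and each annihilates a uniform $W$ with probability $p^{-jk}$. Under the uniform distribution, therefore, $\mathbb E\,p^{\lambda\nu}\le\sum_{j\ge0}p^{-j}\le p$. The variational inequality $\mathbb E_P\varphi\le D_{\rm KL}(P\|P')+\log\mathbb E_{P'}p^{\varphi}$ now gives $\lambda\,\mathbb E\nu\le k\iota+1$ for the actual $W$.

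Given $W$ and $AW$, the matrix $A$ has at most $p^{m\nu}$ possible values. Thus
$$\begin{aligned}H(A\mid Y)&=I(A;W\mid Y)+H(AW\mid W,Y)+H(A\mid AW,W,Y)\\&\le k\iota+kH(Aa\mid a,Y)+m(k\iota+1)/\lambda .\end{aligned}$$
Dividing by $k$ proves the lemma. ∎

Now take any product protocol. Let $A$ be uniform, and let the queries $Q_t=(a_t,b_t)$ be uniform, independent of each other and of the set-up. Write $O_t=(Aa_t,A^\top b_t)$. We will show that each iteration uses up part of the master's state, until enough of $A$ has been downloaded.

**Step 1: the shares contain little key material.** Fix a set $\mathcal T$ of $T$ workers. By correctness, $(S_{[N]},\mu_0)$ determines $Aa$ for every $a$, and hence determines $A$. By privacy,
$$md=H(A\mid S_{\mathcal T})\le I(A;S_{\mathcal T^c}\mid S_{\mathcal T})+M .$$
Since $H(S_{\mathcal T^c})\le(N-T)md/K$, we get
$$0\le H(S_{\mathcal T^c}\mid A,S_{\mathcal T})\le\Lambda:=M+(N-K-T)\frac{md}K.\tag{6}$$
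This proves (a).

From now on let $K+T\le N<K+2T$. Choose $\mathcal P\subseteq\mathcal T$ of size $T'$, and let $\mathcal R=[N]\setminus\mathcal P$. Then $|\mathcal R|=\max\{T,N-T\}$. Any $T$ of the shares in $\mathcal R$ are independent of $A$, and each further share has at most $md/K$ symbols. Therefore
$$H(A\mid S_{\mathcal R})\ge\Delta\,md.\tag{7}$$

Let $\Pi_t$ consist of the messages between the master and $\mathcal P$ in iteration $t$, in both directions. Define
$$\iota_t=I(Q_t;\,A,S_{[N]},\Pi_{1:J},Q_{1:t-1}).$$
Privacy gives $I(Q_{1:J};A,S_{\mathcal T},\Pi_{1:J})=0$. The independence of the queries, the chain rule and (6) then give
$$\sum_{t=1}^J\iota_t=I(Q_{1:J};A,S_{[N]},\Pi_{1:J})\le\Lambda .$$
Fix an integer $B\in[J]$. Among $\lfloor J/B\rfloor$ disjoint windows of $B$ consecutive iterations, some window $\tau+1,\dots,\tau+B$ satisfies
$$\sum_{t=\tau+1}^{\tau+B}\iota_t\le\Lambda_B:=\frac{\Lambda}{\lfloor J/B\rfloor}.\tag{8}$$
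Below, $t$ ranges over this window. Set $\mu=\mu_\tau$ and
$$G_t=(\mu,S_{\mathcal R},\Pi_{\tau+1:t}),\qquad h_t=H(A\mid G_t).$$

**Step 2: the window as a two-party protocol.** Alice simulates the master and the workers in $\mathcal R$, and holds the queries and their coins. Bob simulates $\mathcal P$, and holds $(A,S_{\mathcal P})$ and the coins of $\mathcal P$. Both know $(\mu,S_{\mathcal R})$. The simulation is possible because the workers keep only their shares between iterations.

The two private inputs are independent given $(\mu,S_{\mathcal R})$. The probability of a transcript is a function of Alice's input times a function of Bob's. Hence the inputs remain independent when we also condition on any prefix of the transcript. This has two consequences.

First, a message from Alice reveals nothing further about $A$, while Bob sends at most $T'D$ symbols per iteration. With (7), this gives
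$$h_t\ge\Delta md-M-(t-\tau)T'D .$$
Summing over the window,
$$\sum_th_t\ge H_B:=B(\Delta md-M)-T'D\,\frac{B(B+1)}2.\tag{9}$$

Second, fix a value of $G_t$. Let $\mathcal X$ and $\mathcal Q$ be the conditional supports of $A$ and $Q_t$. Every possible input of Alice occurs together with every $A\in\mathcal X$. Her output depends only on her input and $G_t$, and it is always correct. So
$$(A-A')a=0,\qquad(A-A')^\top b=0\qquad\text{for all }A,A'\in\mathcal X,\ (a,b)\in\mathcal Q.\tag{10}$$
In particular, $O_t$ is a function of $(G_t,Q_t)$.

Let $\rho$ be the dimension of the span of the rows of all differences $A-A'$, and let $\kappa$ be the corresponding dimension for columns. Then $|\mathcal X|\le\min\{p^{m\rho},p^{d\kappa}\}$. By (10), $|\mathcal Q|\le p^{m+d-\rho-\kappa}$. Averaging over $G_t$ gives $\mathbb E\rho\ge h_t/m$ and $\mathbb E\kappa\ge h_t/d$, and therefore
$$H(Q_t\mid G_t)\le m+d-\Big(\frac1m+\frac1d\Big)h_t.\tag{11}$$

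**Step 3: each iteration uses up memory.** Let
$$Y_t=(S_{\mathcal R},\Pi_{\tau+1:t},Q_{\tau+1:t-1},O_{\tau+1:t-1}).$$
Reveal $S_{\mathcal R}$, and then $\Pi_t,Q_t,O_t$ for each $t$ in turn. The chain rule gives
$$M\ge H(\mu)\ge\sum_t\Big(I(\mu;Q_t\mid Y_t)+I(\mu;O_t\mid Q_t,Y_t)\Big).\tag{12}$$

The pair $(A,Y_t)$ is a function of $(A,S_{[N]},\Pi_{1:J},Q_{1:t-1})$, so $I(Q_t;A,Y_t)\le\iota_t$. Thus $H(Q_t\mid Y_t)\ge m+d-\iota_t$. Since $(\mu,Y_t)$ determines $G_t$, inequality (11) yields
$$I(\mu;Q_t\mid Y_t)\ge\Big(\frac1m+\frac1d\Big)h_t-\iota_t.\tag{13}$$

Since $(\mu,Y_t,Q_t)$ determines $O_t$, the second term in (12) equals $H(O_t\mid Q_t,Y_t)$. This is at least $H(Aa_t\mid a_t,b_t,Y_t)$. We apply Lemma 3 with $Y=(b_t,Y_t)$. Its hypothesis holds because $a_t$ and $b_t$ are independent, so that
$$I(a_t;A,b_t,Y_t)=I(a_t;A,Y_t\mid b_t)\le\iota_t .$$
Moreover, $(b_t,Y_t)$ is a function of $(G_t,Q_{\tau+1:t})$, and $A$ is independent of $Q_{\tau+1:t}$ given $G_t$. Hence $H(A\mid b_t,Y_t)\ge h_t$, and
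$$I(\mu;O_t\mid Q_t,Y_t)\ge\frac{h_t}k-\Big(1+\frac m\lambda\Big)\iota_t-\frac m{k\lambda}.\tag{14}$$

Substitute (13) into (12), drop the second term, and use (8) and (9):
$$M+\Lambda_B\ge\Big(\frac1m+\frac1d\Big)H_B.\tag{15}$$
Keeping the second term and using (14) as well gives
$$M+\Big(2+\frac m\lambda\Big)\Lambda_B+\frac{Bm}{k\lambda}\ge\Big(\frac1m+\frac1d+\frac1k\Big)H_B.\tag{16}$$

**Step 4: part (b).** Here $\Lambda=M$ and $\Delta=T'/K=\min\{1,T/K\}$. Let $x=md/(KD)$, which lies in $[2,d/2]$, and take $B=\min\{J,\lfloor x/2\rfloor\}$.

Then $T'DB\le\Delta md/2$, so $H_B\ge B(\Delta md/2-M)$. Also $B\le d/4$, so $B(1/m+1/d)\le1/2$. Inequality (15) gives
$$2M\ge\tfrac12\Delta B(m+d)-\tfrac12M,$$
that is, $M\ge\Delta B(m+d)/5$. Since $B\ge\min\{J,x\}/4$, the lower bound in (b) follows.

**Step 5: part (c).** Take a protocol with $M=M^*$. The upper bound already proved gives $M=o(md)$, and so $\Lambda=O(md)$. Choose
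$$B=\Big\lfloor\frac{\Delta md}{T'D}\Big\rfloor,\qquad\lambda=\Big\lceil d\sqrt{m/J}\Big\rceil .$$
The hypotheses imply $d\to\infty$, $B\to\infty$, $B=o(d)$ and $\lambda=o(d)$. Hence $B\le J$ eventually, $k=(1+o(1))d$, and $H_B=(1-o(1))\Delta mdB/2$.

Since $\Lambda_B=O(Bmd/J)$, we have $(m/\lambda)\Lambda_B=O(Bm\sqrt{m/J})$. Every term on the left of (16) other than $M$ is therefore $o(Bm)$. We conclude that
$$M\ge(1-o(1))\,\Delta B\Big(m+\frac d2\Big)=(1-o(1))\frac{\Delta^2md\,(m+d/2)}{T'D}.$$
For $N\le2T$ we have $\Delta=1$ and $T'=N-T$, which gives the last statement of (c). ∎

### F. Proof of Proposition 1

Draw a uniform $V\in\mathbb F_p^{d\times rJ}$ and compute $AV$ as in Section IV-A. Encode the $K$ row blocks of the matrix $[A\ \ AV]$, and give worker $i$ the value of the encoding at $\alpha_i$. Write $f$ for the first $d$ columns of the encoding polynomial, and $f_v$ for the column that encodes $Av$. The master keeps $V$.

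For each $\overline w^{\,h}$, the master takes an unused column $v$ of $V$ and sends $\overline w^{\,h}+v$ to all workers. Worker $i$ can evaluate at $\alpha_i$ the polynomial
$$\psi_h(\xi)=f(\xi)(\overline w^{\,h}+v)-f_v(\xi).$$
This polynomial has degree at most $K+T-1$, and $\psi_h(\beta_k)=A_k\overline w^{\,h}$. The worker returns the value at $\alpha_i$ of
$$f(\xi)^\top\sum_{j=0}^rc_j\prod_{h=1}^{j}\psi_h(\xi).$$
The degree is at most $(r+1)(K+T-1)$, so any $(r+1)(K+T-1)+1$ replies determine this polynomial. The sum of its values at $\beta_1,\dots,\beta_K$ is (4).

Decoding is exact, so the weights do not depend on the masks. As in Appendix C, the padded vectors and any $T$ shares are then jointly uniform for every dataset. ∎
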